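# Convergence Analysis of a Tilted Gauss-Type Proximal Point Method beyond Metric Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the general Gauss-type proximal point algorithm (GG-PPA) for the inclusion $0\in T(x)$ when $T$ need not be monotone or metrically regular. The proximal terms $g_k(d)$ may be tilted by $\lambda\|d\|^p\xi$, with $\xi$ taken from a finite set. We first prove a semilocal theorem in Banach spaces. It includes the metrically regular case, where no tilt is needed. We then consider tame (for instance, semialgebraic) mappings $T:\mathbb R^n\rightrightarrows\mathbb R^m$ with closed graph, and proximal terms vanishing to sufficiently high order. Almost every set of $m+1$ tilts gives stable local superlinear convergence of every generated sequence, for all such terms, if and only if $T$ is open along almost every ray at the nearby boundary points of the solution set. Under this condition, one random tilt per step also works with high probability. The equivalence for $m+1$ tilts extends to analytic Fredholm mappings of corank $m$ between Banach spaces. Examples show that the tilts cannot be omitted and that, for tame mappings with $m\ge2$, the number $m+1$ is optimal.

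**Keywords:** Set-Valued Mappings, Proximal Point Method, Metric Regularity, Open Mappings, Tame Geometry, Local and Semilocal Convergence

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $T:X\rightrightarrows Y$. The problem treated here is to find $x$ with

$$0\in T(x).\tag{1}$$

Systems of equations, variational inequalities and optimality conditions can all be put in this form. We write $S=T^{-1}(0)$.

The proximal point method of Martinet [1] and Rockafellar [2] solves (1) for maximal monotone $T$. Aragón Artacho, Dontchev and Geoffroy [3] replaced monotonicity by metric regularity. They considered the iteration $0\in g_k(x_{k+1}-x_k)+T(x_{k+1})$ with Lipschitz functions $g_k$, and obtained one convergent sequence. Rashid, Wang and Li [4] required each step to be at most $\eta$ times as long as the shortest one. Alom, Rashid and Dey [5] combined this rule with general $g_k$ in the GG-PPA. Their Theorem 1 asserts that every sequence started near $\bar x$ converges. It assumes metric regularity at $(\bar x,\bar y)$ with constant $\kappa$ and small $\bar y$, an inner semicontinuity condition, and $\lambda$-Lipschitz $g_k$ with $(\eta+3)\kappa\lambda\le1$.

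Metric regularity excludes every smooth equation whose derivative is not onto at the solution. Our purpose is to remove this hypothesis. The obstacle is the existence of the steps: it can fail under Hölder metric regularity of any order below one (Example 1). We overcome it by a small change of the proximal term.

Fix $p\ge1$, $\lambda>0$ and a neighbourhood $O$ of $0\in X$. Let $\mathcal G(p,\lambda)$ consist of all $g:X\to Y$ with $g(0)=0$ and

$$\|g(d)-g(d')\|\le\lambda\max\{\|d\|,\|d'\|\}^{p-1}\|d-d'\|\qquad(d,d'\in O).$$

For a *tilt* $\xi\in Y$, put $g^\xi(d)=g(d)+\lambda\|d\|^p\xi$. Given $g_k\in\mathcal G(p,\lambda)$ and nonempty finite sets $\Xi_k\subset Y$, define

$$D^k(x)=\{d\in X:\ 0\in g_k^\xi(d)+T(x+d)\text{ for some }\xi\in\Xi_k\}.$$

**Algorithm 1 (tilted GG-PPA)**

> Step 1. Fix $\eta>1$ and $x_0\in X$, and let $k=0$.
>
> Step 2. Stop if $x_k\in S$.
>
> Step 3. Find $d_k\in D^k(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,D^k(x_k))$.
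>
> Step 4. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

Two special cases should be noted.

1) For $p=1$ and $\Xi_k=\{0\}$, this is the method of [5], with the same class of functions $g_k$.

2) For $\Xi_k=\{\xi_k\}$, it is the GG-PPA applied with the functions $g_k^{\xi_k}$.

Hölder error bounds and higher-order proximal terms have been studied for maximal monotone operators [6] [7]. Subregularity has also been combined with weakened forms of monotonicity [8] [9], and regularity of fractional order was applied to inclusions in [10]. Roubal [11] obtains a perturbation theorem for degenerate inclusions whose inverse fibres are acyclic. Lee and Pham [12] show that semialgebraic mappings with closed graph are Hölder subregular, and that for them openness amounts to Hölder metric regularity. We know of no earlier result that derives the existence and convergence of proximal iterates from openness and tameness alone.

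Theorem 1 below is a semilocal result in Banach spaces which covers the setting of [5]. Theorem 2 is the main result. For tame mappings with closed graph and large $p$, it gives a necessary and sufficient condition for stable local convergence with generic or random tilts. This condition is weaker than openness and involves no rate. Theorem 3 gives explicit exponents under Hölder estimates, and Theorem 4 treats analytic Fredholm mappings. The underlying principle, that a tame mapping is regular away from a thin set of values, comes from the Sard theorems of Ioffe [13] and Yomdin and Comte [14].

Section 2 collects definitions and auxiliary results. Section 3 contains the convergence analysis, Section 4 the examples, and Section 5 a summary.

## 2. Notations and Preliminary Results

The closed ball with centre $x$ and radius $r$ is $\mathbb B_r(x)$. We write $\operatorname{bd}$, $\operatorname{cl}$ and $\operatorname{vol}$ for boundary, closure and Lebesgue measure, and set $\operatorname{dist}(x,\emptyset)=\infty$. The letter $C$ denotes constants that may change from line to line.

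**Definition 1** The mapping $T$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}T$ on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\kappa$ if $\operatorname{dist}(x,T^{-1}(y))\le\kappa\operatorname{dist}(y,T(x))$ on this product.

We shall need such an estimate only for parts of the graph.

**Definition 2** Let $\ell,R>0$. An *$(\ell,R)$-piece* of $T$ at $(s,y)\in X\times Y$ is a mapping $\Gamma:\mathbb B_R(y)\rightrightarrows X$ with closed graph and $\Gamma(v)\subset T^{-1}(v)$, such that $\operatorname{dist}(s,\Gamma(y))\le\ell R$ and

$$\operatorname{dist}(z,\Gamma(v'))\le\ell\|v-v'\|\qquad\big(v,v'\in\mathbb B_R(y),\ z\in\Gamma(v)\cap\mathbb B_{2\ell R}(s)\big).$$

An $\ell$-Lipschitz selection $\sigma$ of $T^{-1}$ on $\mathbb B_R(y)$ with $\|\sigma(y)-s\|\le\ell R$ is such a piece. For $c\ge1$, an $(\ell,R)$-piece restricts to a $(c\ell,R/c)$-piece.

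**Definition 3** Let $\Xi\subset Y$ be finite, $\gamma\in(0,1]$, $\kappa,a,b>0$ and $\mu\ge0$. For $t>0$, let $S_t$ be the set of $s\in S$ with the following property: for all $\tau\in(0,t]$ and $w\in\mathbb B_1(0)\subset Y$, there are $\xi\in\Xi$ and $R\in(0,\tau]$ such that $T$ has a $(\kappa\tau^{\gamma-1},R)$-piece at $(s,-\tau(w+\xi))$.

We call $T$ *$\Xi$-regular of order $\gamma$* at $\bar x$, with constants $(\kappa,\mu,a,b)$, if $S\cap\mathbb B_a(\bar x)$ is closed and

- **(R1)** $\operatorname{dist}(z,S)\le\kappa\|y\|^\gamma$ whenever $z\in\mathbb B_a(\bar x)$, $y\in T(z)$ and $\|y\|\le b$;
- **(R2)** $\operatorname{dist}(s,S_t)\le\mu t^\gamma$ whenever $s\in\operatorname{bd}S\cap\mathbb B_a(\bar x)$ and $0<t\le b$.

The first lemma uses the usual Lyusternik–Graves iteration; compare [15].

**Lemma 1** *Let $\Gamma$ be an $(\ell,R)$-piece at $(s,y)$. Let $h:\mathbb B_{2\ell R}(s)\to Y$ be $L$-Lipschitz, with $h(s)=y$ and $\ell L<1/2$. Then*

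$$\operatorname{dist}\big(s,\{z:h(z)\in T(z)\}\big)\le\frac{\ell R}{1-\ell L}.$$

**Proof.** The values of $h$ lie in $\mathbb B_R(y)$. Take $\ell'>\ell$ so close to $\ell$ that $\ell'L<1$ and $\rho:=\ell'R/(1-\ell'L)<2\ell R$. Put $z_0=s$ and choose $z_1\in\Gamma(h(z_0))$ with $\|z_1-z_0\|\le\ell'R$. Inductively, choose $z_{j+1}\in\Gamma(h(z_j))$ with

$$\|z_{j+1}-z_j\|\le\ell'\|h(z_j)-h(z_{j-1})\|\le(\ell'L)^j\ell'R.$$

These points stay in $\mathbb B_\rho(s)$, so the construction continues. Their limit $z$ satisfies $z\in\Gamma(h(z))$. Now let $\ell'\downarrow\ell$. ∎

**Lemma 2** *Let $T$ be metrically regular as in Definition 1, with $\|\bar y\|<r_{\bar y}$, and let its graph meet that product of balls in a closed set. Then $\operatorname{dist}(\bar x,S)\le\kappa\|\bar y\|$, and $T$ is $\{0\}$-regular of order $1$ with constants $(\kappa,0,a,b)$, where*

$$a=\frac{r_{\bar x}}2,\qquad b=\min\Big\{\frac{r_{\bar y}-\|\bar y\|}2,\frac{r_{\bar x}}{10\kappa}\Big\}.$$

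**Proof.** The distance bound, the closedness and (R1) are immediate. Let $s\in S\cap\mathbb B_a(\bar x)$, $\tau\le b$ and $\|w\|\le1$. Put $\Gamma(v)=T^{-1}(v)\cap\mathbb B_{r_{\bar x}}(\bar x)$ for $v\in\mathbb B_\tau(-\tau w)\subset\mathbb B_{r_{\bar y}}(\bar y)$. Metric regularity gives the inequalities of Definition 2 for $T^{-1}$, with $\ell=\kappa$ and $R=\tau$. Since $a+4\kappa\tau<r_{\bar x}$, they also hold for $\Gamma$. Hence $s\in S_b$. ∎

We call a set or mapping *tame* if it is definable in a fixed polynomially bounded o-minimal structure on the real field. The semialgebraic sets form such a structure. So do the globally subanalytic sets, which include graphs of analytic mappings restricted to compact balls. We use the following facts [16].

- **(T1)** First-order formulas in tame data define tame sets. A tame set-valued mapping has a tame selection on its domain.
- **(T2)** Dimension is additive for products and does not increase under tame maps. For nonempty tame $A$, $\dim(\operatorname{cl}A\setminus A)<\dim A$. A tame subset of $\mathbb R^m$ is null exactly when its dimension is below $m$. A tame function on $\mathbb R^m$ is $C^2$, with locally constant sign, outside a closed tame null set.
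- **(T3)** The members of a tame family have a uniformly bounded number of connected components.
- **(T4)** If $f(u,t)$ is tame, there is a finite set $E\subset\mathbb R$ with the following property. For each $u$, either $f(u,t)=0$ for all small $t>0$, or $f(u,t)/t^e$ has a finite nonzero limit as $t\downarrow0$ for some $e\in E$.

The first part of the next lemma is a standard tube estimate; see [14].

**Lemma 3** *Let $B\subset\mathbb R^m$ be a closed ball.*

1) *For a tame family $(A_u)$ of null subsets of $\mathbb R^m$, there is $C$ such that $\operatorname{vol}\{\xi\in B:\operatorname{dist}(\xi,A_u)\le\varepsilon\}\le C\varepsilon$ for all $u$ and all $\varepsilon>0$.*

2) *If $f:\mathbb R^m\to[0,1]$ is tame and positive almost everywhere, there are $C,c>0$ such that $\operatorname{vol}\{\xi\in B:f(\xi)<t\}\le Ct^c$ for all $t>0$.*

**Proof.** 1) We may assume $\varepsilon\le1$. Let $A^0=A_u\cap(B+\mathbb B_2(0))$ and $A^j=A^{j-1}+[-2\varepsilon,2\varepsilon]\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. These sets lie in a fixed cube, and $A^m$ contains the set in question. By (T3), lines parallel to $\mathbf e_j$ meet $A^{j-1}$ in a bounded number of intervals. Fubini's theorem gives $\operatorname{vol}A^j\le\operatorname{vol}A^{j-1}+C\varepsilon$, and $\operatorname{vol}A^0=0$.

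2) By (T2), $f$ is continuous and positive off a closed tame null set $A$. Its minimum over $\{\xi\in B:\operatorname{dist}(\xi,A)\ge\varepsilon\}$ is positive. By (T4), this minimum is at least $\varepsilon^M$ for some $M>0$ and all small $\varepsilon$. Apply 1). ∎

Now let $T:\mathbb R^n\rightrightarrows\mathbb R^m$ be tame with closed graph, where $n,m\ge1$.

**Definition 4** The mapping $T$ is *ray-open* at $s\in S$ if $\lim_{t\downarrow0}\operatorname{dist}(s,T^{-1}(tv))=0$ for almost every $v\in\mathbb R^m$.

This holds if $T$ maps neighbourhoods of $s$ onto neighbourhoods of $0$.

By (T1), choose a point $\sigma_s(y)$ of $T^{-1}(y)$ nearest to $s$, tamely in $(s,y)$. When $T^{-1}(y)=\emptyset$, put $\sigma_s(y)=s+\mathbf e_1$. Thus $\|\sigma_s(y)-s\|<1$ implies $\sigma_s(y)\in T^{-1}(y)$. By (T4), there is a rational $\alpha\in(0,1)$ such that, for all $s$ and $v$,

$$\liminf_{t\downarrow0}\|\sigma_s(tv)-s\|=0\quad\Longrightarrow\quad\|\sigma_s(tv)-s\|=o(t^\alpha).\tag{2}$$

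Consider the points of $\mathbb R^m$ near which $\sigma_s$ is $C^2$ and each of the functions $\partial_j^2\sigma_{s,i}$ and $\|\sigma_s(\cdot)-s\|-\|\cdot\|^\alpha$ has constant sign. Let $\Sigma_s$ be the complement of this set. By (T1) and (T2), $(\Sigma_s)$ is a tame family of closed null sets.

The next lemma uses a device familiar from the Yomdin–Gromov parametrization.

**Lemma 4** *Suppose that $\mathbb B_{2R}(y)$ misses $\Sigma_s$ and that $\|\sigma_s-s\|\le M<1$ on this ball. If $\ell R\ge2\sqrt{mn}\,M$, then $\sigma_s$ is an $(\ell,R)$-piece at $(s,y)$.*

**Proof.** For $u\in\mathbb B_R(y)$, the function $t\mapsto\sigma_{s,i}(u+t\mathbf e_j)$ is convex or concave on $[-R,R]$. Its derivative at $0$ therefore lies between its slopes over $[-R,0]$ and $[0,R]$, so it is at most $2M/R$ in absolute value. Hence $\sigma_s$ is an $\ell$-Lipschitz selection of $T^{-1}$ on $\mathbb B_R(y)$. Also $\|\sigma_s(y)-s\|\le M\le\ell R$. ∎

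## 3. Convergence Analysis of the Tilted GG-PPA

Throughout, $g_k\in\mathcal G(p,\lambda)$, $p\gamma\ge1$, $\Xi_k\subset\mathbb B_\nu(0)$ and $r_k=\operatorname{dist}(x_k,S)$. The number $\delta>0$ always satisfies $\mathbb B_{4\eta\delta}(0)\subset O$. Put

$$\omega=2^{p-1}(1+p\nu)\lambda^\gamma(4\eta\delta)^{p\gamma-1}.$$

If $p\gamma>1$, then $\omega\to0$ as $\delta\to0$. We first produce short steps.

**Lemma 5** 1) *Let $0<\rho=\|s-x\|\le2\delta$, $\tau=\lambda\rho^p$ and $\xi\in\Xi_k$. Suppose that $T$ has a $(\kappa\tau^{\gamma-1},R)$-piece at $(s,-g_k^\xi(s-x))$ with $R\le\tau$, and that*

$$2^{p-1}(1+p\nu)\kappa\lambda^\gamma\rho^{p\gamma-1}\le q<\tfrac12.$$

*Then $\operatorname{dist}(0,D^k(x))\le\rho/(1-q)$.*

2) *Let $\Xi_k=\Xi$, $2\mu\omega<1$ and $\kappa\omega<1/2$. Let $0<r=\operatorname{dist}(x,S)\le\delta$ and $\mathbb B_{2r}(x)\subset\mathbb B_a(\bar x)$. If (R2) holds for the single value $t=\lambda(2r)^p$, then*

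$$\operatorname{dist}(0,D^k(x))\le\frac{1+2\mu\omega}{1-\kappa\omega}\,r.$$

**Proof.** 1) Put $\ell=\kappa\tau^{\gamma-1}$. Then $\ell R\le\kappa\tau^\gamma\le q\rho$, so $\mathbb B_{2\ell R}(s)\subset\mathbb B_{2\rho}(x)$. On the latter ball, $h(z)=-g_k^\xi(z-x)$ has Lipschitz constant $L=(1+p\nu)\lambda(2\rho)^{p-1}$, and $\ell L\le q$. Lemma 1 gives the bound $\rho+q\rho/(1-q)$.

2) We have $r=\operatorname{dist}(x,\operatorname{bd}S)$ and $\mu t^\gamma\le2\mu\omega r$. For small $\varepsilon>0$, (R2) therefore provides $s\in S_t$ with

$$\rho:=\|s-x\|\le(1+2\mu\omega)r+\varepsilon\le2r.$$

Then $\tau=\lambda\rho^p\le t$, and $w=g_k(s-x)/\tau$ has norm at most $1$. Since $-\tau(w+\xi)=-g_k^\xi(s-x)$, part 1) applies for some $\xi\in\Xi$, with $q=\kappa\omega$. Let $\varepsilon\downarrow0$. ∎

Next we show that short steps force convergence.

**Lemma 6** *Assume that $S\cap\mathbb B_a(\bar x)$ is closed and that (R1) holds. Let $K\in[1,4]$ and $\theta:=\eta K\kappa\omega<1$, and suppose*

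$$(1+\nu)\lambda(4\eta\delta)^p\le b,\qquad r_0\le\delta,\qquad\|x_0-\bar x\|+\frac{4\eta\delta}{1-\theta}\le a.$$

*Call an index $k$ good if $\operatorname{dist}(0,D^k(x_k))\le Kr_k$. If $0,\dots,k-1$ are good, then*

$$r_k\le\theta^kr_0,\qquad\|x_k-\bar x\|+\frac{4\eta\theta^k\delta}{1-\theta}\le a.\tag{3}$$

*If $k$ is also good and $x_k\notin S$, then Step 3 can be carried out. If all indices are good, the iterates stop at or converge to some $x^*\in S$, and*

$$\|x_k-x^*\|\le\sum_{j\ge k}\|d_j\|\le\frac{\eta K}{1-\theta}r_k,\qquad\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{p\gamma}.\tag{4}$$

**Proof.** We prove (3) by induction; the case $k=0$ is assumed. Suppose that (3) holds, $k$ is good and $x_k\notin S$. Since $x_k$ is interior to $\mathbb B_a(\bar x)$, we have $r_k>0$.

Let $d\in D^k(x_k)$ with $\|d\|\le4\eta r_k$. Then $x_k+d\in\mathbb B_a(\bar x)$, and $T(x_k+d)$ contains a vector of norm at most $(1+\nu)\lambda\|d\|^p\le b$. By (R1),

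$$\operatorname{dist}(x_k+d,S)\le\kappa(1+\nu)^\gamma\lambda^\gamma\|d\|^{p\gamma}\le\kappa\omega\|d\|.\tag{5}$$

In particular $r_k\le2\|d\|$. Thus $0<\operatorname{dist}(0,D^k(x_k))<\infty$, and Step 3 is possible because $\eta>1$. Every permitted step has $\|d_k\|\le\eta Kr_k$, so (5) gives $r_{k+1}\le\theta r_k$. This proves (3) for $k+1$.

If all indices are good, summation gives convergence and the first estimate in (4). Points of $S$ within $2r_k$ of $x_k$ lie in $\mathbb B_a(\bar x)$, so $x^*\in S$. The last estimate follows from the first one, from (5) and from $r_k\le\|x_k-x^*\|$. ∎

The semilocal theorem reads as follows.

**Theorem 1** *Let $T$ be $\Xi$-regular of order $\gamma$ at $\bar x$ with constants $(\kappa,\mu,a,b)$, and let $\Xi_k=\Xi$. Put $K=(1+2\mu\omega)/(1-\kappa\omega)$ and $\theta=\eta K\kappa\omega$. Suppose that*

a) $2\mu\omega<1$ *and* $\big(1+\eta(1+2\mu\omega)\big)\kappa\omega<1$;

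b) $(1+\nu)\lambda(4\eta\delta)^p\le b$;

c) $r_0\le\delta$ *and* $\|x_0-\bar x\|+4\eta\delta/(1-\theta)\le a$.

*Then Algorithm 1 is well defined. Every sequence it generates stops at or converges to a solution of (1), and satisfies (3) and (4).*

**Proof.** Condition a) gives $\kappa\omega<1/2$, $1\le K<4$ and $\theta<1$. Suppose that $0,\dots,k-1$ are good and $x_k\notin S$. By (3) and b), Lemma 5 2) applies at $x_k$, so $k$ is good. The conclusion follows from Lemma 6. ∎

**Corollary 1** *Under the assumptions of Lemma 2, let $p=1$, $\Xi_k=\{0\}$ and $(1+\eta)\kappa\lambda<1$. Put $\theta=\eta\kappa\lambda/(1-\kappa\lambda)$. Suppose that $4\eta\lambda\delta\le b$, $4\eta\delta<(1-\theta)a$ and $\kappa\|\bar y\|<\delta$. Then every GG-PPA sequence started close enough to $\bar x$ converges to a solution of (1).*

**Proof.** Apply Lemma 2 and Theorem 1 with $\mu=\nu=0$ and $\omega=\lambda$. ∎

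Thus Theorem 1 covers the setting of [5], with different explicit radii. Its purpose, however, is to reach mappings that are not metrically regular.

Call a run of Algorithm 1 *successful of order $\beta$* if Step 3 is possible whenever it is reached, and the iterates stop at or converge to some $x^*\in S$ with

$$\sum_k\|d_k\|\le4\eta r_0,\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^\beta).$$

The first bound is the stability referred to in the abstract. Our main result is the following.

**Theorem 2** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^m$ be tame with closed graph, and let $\bar x\in S$. The following are equivalent.*

(i) *$T$ is ray-open at all points of $\operatorname{bd}S$ near $\bar x$.*

(ii) *There are $\gamma\in(0,1]$ and a neighbourhood $U$ of $\bar x$ such that, for almost every $\Xi=(\xi_0,\dots,\xi_m)\in(\mathbb R^m)^{m+1}$ and all $p>1/\gamma$, $\lambda$, $\eta$, $O$, there is $\delta>0$ with the following property. For $\Xi_k=\Xi$, any $g_k\in\mathcal G(p,\lambda)$ and any $x_0\in U$ with $r_0\le\delta$, every run is successful of order $p\gamma$.*

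(iii) *There are $\gamma\in(0,1]$ and a neighbourhood $U$ of $\bar x$ such that, for all $\nu>0$, $p>1/\gamma$, $\lambda$, $\eta$, $O$, there are $\delta,C,c>0$ with the following property. Let $\Xi_k=\{\xi_k\}$, with the $\xi_k$ independent and uniform in $\mathbb B_\nu(0)$, and let Step 3 choose $d_k$ as a Borel function of $\xi_0,\dots,\xi_k$. For any fixed $g_k\in\mathcal G(p,\lambda)$ and any $x_0\in U$ with $r_0\le\delta$, the run is successful of order $p\gamma$ with probability at least $1-Cr_0^c$.*

**Proof.** Assume (i). Choose $a$ so that $T$ is ray-open on the compact set $P=\operatorname{bd}S\cap\mathbb B_a(\bar x)$. If $P$ is empty, then $\mathbb B_a(\bar x)\subset S$ and (ii) and (iii) are trivial, so let $P\ne\emptyset$.

For $t\in(0,1)$, let $S_t^*(\Xi)$ be the set of $s\in S$ with this property: for all $\tau\in(0,t]$ and $\|w\|\le1$, there are $\xi\in\Xi$ and $R$ such that $\sigma_s$ is an $(\ell,R)$-piece at $(s,-\tau(w+\xi))$, where

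$$\ell=\tau^{\alpha/2-1},\qquad R\le\tau\le\ell R.\tag{6}$$

This family is tame in $(\Xi,t)$, and it increases as $t$ decreases.

*Part 1: a single solution.* Fix $s\in P$. We claim that, for almost every $\Xi$, we have $s\in S_t^*(\Xi)$ for some $t>0$. Put

$$A=\{(v,t):t>0,\ tv\in\Sigma_s\},\qquad Z=\{v:(v,0)\in\operatorname{cl}A\}.$$

We have $\dim A\le m$ and $Z\times\{0\}\subset\operatorname{cl}A\setminus A$. Hence the closed set $Z$ has dimension at most $m-1$.

Consider the tuples $\Xi$ for which some $w$ satisfies $-(w+\xi_i)\in Z$ for all $i$. They form an image of $\mathbb R^m\times Z^{m+1}$, whose dimension is at most

$$m+(m+1)(m-1)<m(m+1).$$

So they form a null set. Take $\Xi$ outside it, and let $\nu=\max_i\|\xi_i\|$.

By compactness, there is $\varepsilon\in(0,1/2]$ such that, for each $\|w\|\le1$, some $v=-(w+\xi_i)$ has $\operatorname{dist}(v,Z)\ge3\varepsilon$. All the resulting balls $\mathbb B_{2\varepsilon}(v)$ lie in one compact set disjoint from $Z$. Hence there is $t_0>0$, independent of $w$, such that the connected set

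$$Q=\{\tau v':0<\tau\le t_0,\ v'\in\mathbb B_{2\varepsilon}(v)\}$$

misses $\Sigma_s$. The function $\|\sigma_s(y)-s\|-\|y\|^\alpha$ therefore has constant sign on $Q$. By ray-openness and (2), it is negative somewhere on $Q$, and hence everywhere on $Q$.

Now take $R=\varepsilon\tau$ and $M=((\nu+2)\tau)^\alpha$. For all small $\tau$, uniformly in $w$, we have $M<1$ and

$$\ell R=\varepsilon\tau^{\alpha/2}\ge\max\{\tau,2\sqrt{mn}\,M\}.$$

Lemma 4 proves the claim.

*Part 2: uniformity.* Apply Part 1 to a countable dense subset of $P$. Since $P$ is compact, for almost every $\Xi$ we obtain

$$e(\Xi,t):=\sup_{s\in P}\min\{1,\operatorname{dist}(s,S_t^*(\Xi))\}\to0\qquad(t\downarrow0).$$

Since the graph of $T$ is closed, we also have

$$e_0(t):=\sup\{\operatorname{dist}(z,S):z\in\mathbb B_a(\bar x),\ y\in T(z),\ \|y\|\le t\}\to0.$$

Both functions are tame. By (T4), there is one rational $\gamma\in(0,\alpha/2]$ such that $e_0(t)\le t^\gamma$ on some interval $(0,b_0]$ with $b_0<1$ and, for almost every $\Xi$,

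$$e(\Xi,t)\le t^\gamma\tag{7}$$

for all small $t$.

Let $b(\Xi)$ be half the supremum of those $b\in[0,b_0]$ for which (7) holds on $(0,b]$. This function is tame and positive almost everywhere. With $\kappa=1$ we have $S_t^*(\Xi)\subset S_t$, because $\tau^{\gamma-1}\ge\tau^{\alpha/2-1}$ for $\tau\le1$. Thus, whenever $b(\Xi)>0$, the mapping $T$ is $\Xi$-regular of order $\gamma$ with constants $(1,1,a,b(\Xi))$.

*Part 3: (i) implies (ii).* Let $U=\mathbb B_{a/2}(\bar x)$ and $p>1/\gamma$. For small $\delta$ we have $\omega\le1/(4\eta)$, so $K\le2$ and $\theta\le1/2$. Conditions a)–c) of Theorem 1 then hold after a further reduction of $\delta$. The estimates (4) show that every run is successful.

*Part 4: (i) implies (iii).* Take the same $U$. Choose $\delta$ so that $\omega\le1/(4\eta)$ and Lemma 6 applies with $\kappa=1$, $K=2$ and $b=b_0$.

Let $0<r=\operatorname{dist}(x,S)\le\delta$ and $\mathbb B_{2r}(x)\subset\mathbb B_a(\bar x)$. Let $F_k(x)$ be the set of $\xi\in\mathbb B_\nu(0)$ for which $0\in g_k^\xi(d)+T(x+d)$ has no solution with $\|d\|\le2r$. The existence of such a solution is a closed condition on $(x,\xi)$, so the events below are measurable.

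By Lemma 5 2), every $\Xi\in F_k(x)^{m+1}$ has $b(\Xi)<\lambda(2r)^p$. Lemma 3 2), applied in $\mathbb R^{m(m+1)}$, then bounds $(\operatorname{vol}F_k(x))^{m+1}$ by a constant times a positive power of $r$. Hence

$$\operatorname{vol}F_k(x)\le Cr^c,\tag{8}$$

with $C,c>0$ independent of $k$, $g_k$ and $x$.

The point $x_k$ is independent of $\xi_k$. By (3) and (8), the probability that $k$ is the first index that is not good is at most $C(2^{-k}r_0)^c$. Summing over $k$ and applying Lemma 6 proves (iii).

*Part 5: necessity.* Assume (ii) or (iii), and suppose that $T$ is not ray-open at some $s\in\operatorname{bd}S$ interior to $U$. By (2), the cone of $v$ with $\liminf_{t\downarrow0}\operatorname{dist}(s,T^{-1}(-tv))>0$ has positive measure. So, for some $\varepsilon>0$, the set

$$V=\{v\in\mathbb B_1(0):\operatorname{dist}(s,T^{-1}(-tv))>\varepsilon\text{ for }0<t\le\varepsilon\}$$

has positive measure.

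Take $g_k=0$ and let $x_0\to s$ with $x_0\notin S$. A successful run has $0<\|d_0\|\le4\eta\|x_0-s\|$ and $x_1\in T^{-1}(-\lambda\|d_0\|^p\xi)$ for some $\xi\in\Xi_0$. This is impossible if $\Xi_0\subset V$ and $x_0$ is close to $s$.

Since $V^{m+1}$ has positive measure, (ii) is contradicted. For (iii), take $\nu=1$ and a Borel choice of a shortest step, which exists because the graph is closed. The probability of failure stays bounded away from zero, again a contradiction. ∎

When Hölder estimates at the value $0$ are known, the exponents become explicit. The hypotheses below hold, in particular, for tame mappings with closed graph that are Hölder metrically regular of order $\gamma$.

**Theorem 3** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^m$ be tame with closed graph, let $\bar x\in S$, and let $\nu>0$. Suppose that (R1) holds and that*

$$\operatorname{dist}(s,T^{-1}(y))\le\kappa\|y\|^\gamma\qquad\big(s\in\operatorname{bd}S\cap\mathbb B_a(\bar x),\ \|y\|\le b\big).$$

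1) *There is $\varepsilon>0$ such that $T$ is $\Xi$-regular of order $\gamma$, with $\mu=0$, for every finite $\varepsilon$-net $\Xi$ of $\mathbb B_\nu(0)$. Hence, for $x_0$ near $\bar x$, every sequence converges with order $p\gamma$ if $p>1/\gamma$. It converges linearly if $p=1/\gamma$ and $\lambda$ is small enough.*

2) *Statement (iii) of Theorem 2 holds with this $\gamma$ and with $c=p\gamma-1$.*

**Proof.** Choose $\tau_0>0$ with $(\nu+3)\tau_0\le b$ and $\kappa((\nu+3)\tau_0)^\gamma<1$. Put $\kappa_1=2\sqrt{mn}\,\kappa(\nu+3)^\gamma$. For $s\in\operatorname{bd}S\cap\mathbb B_a(\bar x)$, $0<\tau\le\tau_0$ and $\|w\|\le1$, let

$$A=\{\xi:-\tau(w+\xi)\in\Sigma_s\}.$$

These sets form a tame family of null sets. If $\varepsilon\le1$, $\|\xi\|\le\nu$ and $\operatorname{dist}(\xi,A)>2\varepsilon$, then Lemma 4 gives

$$\text{a }(\kappa_1\varepsilon^{-1}\tau^{\gamma-1},\ \varepsilon\tau)\text{-piece at }(s,-\tau(w+\xi)).\tag{9}$$

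1) By Lemma 3 1), there is $\varepsilon\le1$, independent of $(s,\tau,w)$, such that some point of $\mathbb B_\nu(0)$ is farther than $3\varepsilon$ from $A$. Some point of the net is then farther than $2\varepsilon$ from $A$. By (9), $T$ is $\Xi$-regular with constants $(\kappa_1/\varepsilon,0,a,\tau_0)$. Apply Theorem 1.

2) Let $x$ and $r$ be as in Part 4 above, with $\delta$ small. Let $s$ be a solution nearest to $x$, and take

$$\tau=\lambda r^p,\qquad w=g_k(s-x)/\tau,\qquad\varepsilon=2^{p+1}(1+p\nu)\kappa_1\lambda^\gamma r^{p\gamma-1}.$$

If $\operatorname{dist}(\xi,A)>2\varepsilon$, then (9) and Lemma 5 1), with $q=1/4$, show that $\xi\notin F_k(x)$. By Lemma 3 1), estimate (8) holds with $c=p\gamma-1$. Conclude as in Part 4, using the given constants in (R1). ∎

We finally return to Banach spaces. Combining the Lyapunov–Schmidt reduction with finite-dimensional analytic estimates is an idea of Simon [17].

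**Theorem 4** *Let $T:X\to Y$ be real analytic and not identically zero near $\bar x\in S$. Suppose that $T'(\bar x)$ is Fredholm, and let $Y_0$ be a complement of its range, of dimension $m\ge1$. Then (i) and (ii) of Theorem 2 are equivalent, with the rays and the tilts taken in $Y_0$. The functions $g_k$ may take values anywhere in $Y$.*

**Proof.** Let $W$ be the range of $T'(\bar x)$, and let $\Pi$ be the projection onto $W$ along $Y_0$. Put $n=\dim\ker T'(\bar x)$, and identify $Y_0$ with $\mathbb R^m$. The inverse function theorem gives a bi-Lipschitz analytic chart $\Psi$, defined near $0\in W\times\mathbb R^n$, with $\Psi(0,0)=\bar x$ and

$$T(\Psi(u,z))=u+\phi(z)+\psi(u,z).$$

Here $\phi$ and $\psi$ take values in $Y_0$, and $\psi(0,z)=0$. For small arguments, it follows that

$$\|\psi(u,z)-\psi(u',z')\|\le C\big(\|u-u'\|+\|u\|\,\|z-z'\|\big).\tag{10}$$

The restriction $T_0$ of $\phi$ to a small closed ball is globally subanalytic and has closed graph. Near $\bar x$, the solutions of $T(x)=y\in Y_0$ are exactly the points $\Psi(0,z)$ with $\phi(z)=y$. Thus ray-openness of $T$ and of $T_0$ correspond. Part 5 above, with $V$ defined through $T_0$, shows that (ii) implies (i).

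Assume (i). By analyticity, $S$ has no interior points near $\bar x$. So $T_0$ is ray-open at all its zeros near $0$. In particular $n\ge1$ and $\phi\not\equiv0$, so these zeros are boundary points of $T_0^{-1}(0)$. Apply Parts 1 and 2 to $T_0$. Below, $\sigma_s$, $S_t^*$, $\alpha$ and $\gamma$ refer to $T_0$.

If $y=T(\Psi(u,z))$, then $\|u\|+\|\phi(z)\|\le C\|y\|$. Hence (R1) for $T_0$ gives (R1) for $T$.

To verify (R2), let $w\in Y$ with $\|w\|\le1$, and put $u_0=-\tau\Pi w$. By (10), there is $c_0\ge1$ such that

$$\tilde w=\frac{\tau(w-\Pi w)+\psi(u_0,s)}{c_0\tau}$$

lies in the unit ball of $\mathbb R^m$ for all small $\tau$ and $s$. Let $s\in S^*_{c_0t}(\Xi/c_0)$ be near $0$, and let $\tau\le t$, with $t$ small. For some $\xi\in\Xi$, the selection $\sigma_s$ is an $(\ell,R)$-piece at $(s,\tilde y)$, where

$$\tilde y=-c_0\tau\tilde w-\tau\xi,\qquad\ell=(c_0\tau)^{\alpha/2-1},\qquad R\le c_0\tau\le\ell R.$$

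Put $y_0=-\tau(w+\xi)$, so that $\Pi y_0=u_0$ and $\tilde y=y_0-u_0-\psi(u_0,s)$. For $y\in\mathbb B_{R/c_1}(y_0)$, with a large constant $c_1\ge c_0$, consider the map

$$z\mapsto\sigma_s\big(y-\Pi y-\psi(\Pi y,z)\big),\qquad z\in\mathbb B_{2\ell R}(s).$$

By (10), the argument of $\sigma_s$ differs from $\tilde y$ by at most $CR/c_1+C\tau\ell R$. This is at most $R$ for small $t$, since $\tau\ell\to0$ as $\tau\to0$. The map therefore sends $\mathbb B_{2\ell R}(s)$ into itself, and its Lipschitz constant is at most $C\tau\ell\le1/2$. Its fixed point $z(y)$ is $C\ell$-Lipschitz in $y$.

Consequently $y\mapsto\Psi(\Pi y,z(y))$ is a $C\ell$-Lipschitz selection of $T^{-1}$. Its value at $y_0$ lies within $C(\tau+\ell R)\le2C\ell R$ of $\Psi(0,s)$. After enlarging $C$, it is a $(C\ell,R/c_1)$-piece at $(\Psi(0,s),y_0)$. So $\Psi(0,s)\in S_t$ for a sufficiently large $\kappa$.

For almost every $\Xi$, estimate (7) for $\Xi/c_0$ now gives (R2) for $T$, with some $\mu$ and with a radius $a$ independent of $\Xi$. Theorem 1 yields (ii) as in Part 3. ∎

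## 4. Examples and Numerical Experiment

The first example shows that the theorem of [5] fails if metric regularity is replaced by Hölder metric regularity. It adapts the classical fixed-point-free continuous mappings whose values are circular arcs [18].

**Example 1** Fix an integer $N\ge1$, and let $\mathbb S^1$ be the unit circle. For $v\in\mathbb R^2$ with $0<\|v\|\le1$, put

$$J(v)=\big\{u\in\mathbb S^1:\big\|u+v/\|v\|\big\|\ge\|v\|^N\big\},\qquad J(0)=\mathbb S^1.$$

Define $T:\mathbb R^3\rightrightarrows\mathbb R^3$ by $T^{-1}(y)=\|y\|J(y')\times\{0\}$ for $y=(y',y_3)$ with $\|y\|\le1$, and by $T^{-1}(y)=\emptyset$ otherwise.

Let $\|v\|\ge\|v'\|$ and $v\ne0$. The Hausdorff distance between $J(v)$ and $J(v')$ is at most $\|v\|^N$, by the size of the removed arcs. Comparing their endpoints shows that it is also at most $C\|v-v'\|/\|v\|$. It is therefore at most $C\|v-v'\|^{N/(N+1)}$. Thus $T$ is semialgebraic, has closed graph, and is Hölder metrically regular of order $N/(N+1)$ at $(0,0)$.

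Let $g(d)=c(d)d$ with $c(d)>0$ for $d\ne0$. This includes the classical term $\lambda d$ and its higher-order versions. Let $x=(0,0,r)$ with $r\ne0$, and suppose that $y=-g(d)\in T(x+d)$. Then $d=(\|y\|u,-r)$ with $u\in J(y')$. It follows that $y\ne0$ and $y'=-c(d)\|y\|u$. Hence $u=-y'/\|y'\|$, which does not belong to $J(y')$.

So the untilted method has no first step from points arbitrarily close to the solution. On the other hand, $\|z\|=\|y\|$ for every $z\in T^{-1}(y)$, and Theorem 3 applies with $\gamma=1$. A fixed finite set of tilts therefore restores convergence for all $g_k\in\mathcal G(1,\lambda)$ when $\lambda$ is small.

**Example 2** For $m\ge2$, the number $m+1$ in Theorem 2 (ii) cannot be lowered. Define $T:\mathbb R^{m+1}\rightrightarrows\mathbb R^m$ by

$$T^{-1}(y)=\big\{(\|y\|\epsilon,0):\epsilon\in\{-1,1\}^m,\ \epsilon_iy_i\ge0\text{ for all }i\big\}.$$

This mapping is semialgebraic, has closed graph, and is ray-open on $S=\{0\}$.

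Given $m$ tilts $\xi_1,\dots,\xi_m$, let $w$ have coordinates $w_i=-(\xi_i)_i$. Almost every $m$-tuple near the origin satisfies $\|w\|\le1/(2p)$ and $w+\xi_i\ne0$ for all $i$. For such a tuple, put

$$g(d)=\lambda\|d\|^pw+\frac{\lambda}{2p}\|d\|^{p-1}(d_1,\dots,d_m),$$

where the subscripts denote coordinates. Then $g\in\mathcal G(p,\lambda)$.

Let $x=(0,\dots,0,r)$ with $r\ne0$, and suppose that $y=-g^{\xi_i}(d)\in T(z)$, where $z=x+d$. Then $d\ne0$ and $y_i=-\frac\lambda{2p}\|d\|^{p-1}z_i$. Since $y_iz_i\ge0$, we get $z_i=0$. This forces $y=0$ and $z=0$, and hence $w+\xi_i=0$, a contradiction. So none of the $m$ subproblems has a solution, whatever $p$ and $\lambda$ are.

**Example 3** Let $T(x)=-x^3$ on $\mathbb R$. This mapping is neither monotone nor metrically regular at $0$. It is $\{-1,1\}$-regular of order $1/3$, since $\max|w\pm1|\ge1$ and the cube root is $C\tau^{-2/3}$-Lipschitz where $|y|\ge\tau/2$.

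Take $g_k=0$, $\lambda=1$, $p=6$ and $\Xi_k=\{-1,1\}$. For $x_k>0$, the shortest step gives

$$x_{k+1}=\tfrac12\big(1+2x_k-\sqrt{1+4x_k}\big)=x_k^2+O(x_k^3).$$

The order $p\gamma=2$ in Theorem 1 is thus attained, as Table 1 illustrates.

**Table 1.** Iterates for Example 3.

| $k$ | $x_k$ | $x_k/x_{k-1}^2$ |
|---|---|---|
| 0 | $2.0000\times10^{-1}$ | |
| 1 | $2.9180\times10^{-2}$ | 0.7295 |
| 2 | $8.0511\times10^{-4}$ | 0.9456 |
| 3 | $6.4716\times10^{-7}$ | 0.9984 |
| 4 | $4.1882\times10^{-13}$ | 1.0000 |

## 5. Conclusions

For tame mappings with closed graph, and for analytic Fredholm mappings, metric regularity in the local convergence theorem for the GG-PPA can be replaced by ray-openness. One uses proximal terms of sufficiently high order together with $m+1$ generic tilts. For this method, ray-openness is also necessary for stable convergence with all such terms. In the tame case, one random tilt per step suffices with high probability.

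The exponent $\gamma$ in Theorems 2 and 4 depends on $T$ and is not computed here. Theorem 3 supplies it for tame mappings when Hölder estimates are known. As in [5], the cost of finding a nearly shortest step is not addressed.
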